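# A Robbins–Monro Criterion for the Tempered EM; Application to the Merging of Gaussian Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tempered EM algorithm raises the conditional probabilities of the E step to a power $1/T_n$. Its known convergence guarantee is the same for every temperature profile $T_n\to1$. However, high temperatures pull the components of a mixture together, and the guarantee does not say whether they ever come apart. We study this question for Gaussian mixtures with $K\ge3$ components and a common unknown covariance, on almost every sample. The answer is that the products $P_n=(T_1\cdots T_n)^{-1}$ must obey the step-size conditions of stochastic approximation: $P_n\to0$ and $\sum P_n=\infty$. On the real line, these conditions prevent merging from every initialisation with distinct means, a guarantee that the ordinary EM lacks. They are also necessary whenever $P_n$ has a limit. In any dimension, we prove a zero–one law for runs started at high temperature or near the barycenter of the data, and we find the asymptotic separation time. Among the profiles $T_n=1+\alpha/n$, the conditions select exactly $0<\alpha\le1$. For large $\alpha$, every run ends at a single Gaussian.

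## 1. Introduction

The Expectation Maximisation (EM) algorithm [1] increases the likelihood of a latent variable model at each step. Under regularity conditions, its limit points are stationary [2], but their quality depends on the initialisation. To weaken this dependence, Ueda and Nakano [3] tempered the E step, following the deterministic annealing of Rose, Gurewitz and Fox [4]. Naim and Gildea [5] proposed a non-monotone profile and advised slower profiles for more complex data. Lartigue, Durrleman and Allassonnière [6] then proved, for exponential families under regularity conditions, that any profile $T_n\to1$ retains the classical guarantees of the EM. They left the choice of a good profile to future work.

For mixtures, tempering has a well-known side effect: at high temperature the components coincide. Earlier analyses of this state keep the temperature fixed. Rose et al. [4] computed the temperature at which it becomes unstable. Akaho and Kappen [7] related the type of bifurcation to a fourth cumulant. Closest to our subject, Yu, Chaomurilige and Yang [8] used the Jacobian of the annealed EM at this state to bound the initial temperature.

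When the components share an unknown covariance, such a linear analysis cannot decide the outcome. The critical temperature is then exactly $1$ for every sample, so every admissible profile tends to the bifurcation point. The merged state is a degenerate saddle of the likelihood. It therefore lies outside the saddle-avoidance theorems for time-dependent algorithms [9, 10], which concern strict saddles. Some degenerate saddles of autonomous gradient dynamics are treated in [11], and the slow convergence of the EM near merged components is studied in [12] for over-specified models. We know of no earlier condition on the decay of $T_n-1$ that decides whether the components separate.

In this paper, we give such a condition. With $P_n=(T_1\cdots T_n)^{-1}$, it reads
$$P_n\longrightarrow0\qquad\text{and}\qquad\sum_nP_n=\infty.\tag{RM}$$
We name it after the step-size conditions of Robbins–Monro schemes [13]. The first part erases unbalanced weights, which can trap the ordinary EM. The second part lets the skewness of the data separate the means. Thus cooling can be too fast, as in Hajek's theorem for simulated annealing [14], but it can also be too slow.

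Section 2.1 expands one step of the algorithm near the merged state. Section 2.2 gives the criterion on the real line, and Section 2.3 the zero–one law in any dimension. Section 2.4 treats the profiles that violate (RM). Section 3 applies the theorems to usual profiles, and Section 4 discusses their scope.

## 2. Materials and Methods

### 2.1. Tempered EM for Mixtures with a Common Covariance

#### 2.1.1. Context and Motivation

Fix $K\ge2$ and a sample of $N$ points in $\mathbb R^d$. Let $X$ be a uniformly chosen sample point, so that $\mathbb E$ denotes the empirical mean. We use two conditions.

- **D1.** The sample is not contained in a union of $K$ parallel hyperplanes.
- **D2.** The cubic form $C(v):=\mathbb E\langle v,X-\mathbb EX\rangle^3$ is not identically zero.

Both hold for Lebesgue-almost every sample when $N\ge d+K$. We assume D1 throughout.

The parameter $\theta=(\pi,\mu_1,\dots,\mu_K,\Sigma)$ consists of positive weights, means, and one positive definite covariance. With $\varphi_\Sigma$ the centred Gaussian density, the log-likelihood is
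$$\ell(\theta)=\mathbb E\ln\sum_k\pi_k\varphi_\Sigma(X-\mu_k).$$
At inverse temperature $\beta>0$, the E step computes probabilities $r_k(x)\propto(\pi_k\varphi_\Sigma(x-\mu_k))^\beta$. The M step returns $\theta'=F_\beta(\theta)$, where
$$\pi_k'=\mathbb E\,r_k,\qquad\mu_k'=\frac{\mathbb E[r_kX]}{\pi_k'},\qquad\Sigma'=\sum_k\mathbb E\big[r_k(X-\mu_k')(X-\mu_k')^T\big].$$
A *profile* is a positive sequence $T_n\to1$, not necessarily monotone. A *run* is a sequence $\theta_{n+1}=F_{1/T_n}(\theta_n)$, $n\ge0$. We do not use the re-initialisation device of [6].

The algorithm is affine equivariant, so we assume $\mathbb EX=0$ and $\mathbb EXX^T=I$. Every M step then gives means in the convex hull of the sample, and
$$\sum_k\pi_k'\mu_k'=0,\qquad\Sigma'=I-\sum_k\pi_k'\mu_k'\mu_k'^T,\qquad\sigma I\preceq\Sigma'\preceq I\tag{1}$$
for a constant $\sigma>0$. Indeed, for a unit vector $v$ we have $v^T\Sigma'v\ge\mathbb E\min_k\langle v,X-\mu_k'\rangle^2$, which is bounded away from zero by D1 and compactness.

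Let $\Delta(\theta):=\max_{k,l}|\mu_k-\mu_l|$. We say that a run **merges** if $\Delta(\theta_n)\to0$. By (1), the fitted density then tends to the single Gaussian $\varphi_I$, and $\ell(\theta_n)\to\ell_0:=\mathbb E\ln\varphi_I(X)$.

Set $P_0=1$, $P_n=(T_1\cdots T_n)^{-1}$ and $S_n=\sum_{j<n}P_j$. The temperature $T_0$ is left out so that it can be varied separately. Since $P_{n-j}/P_n\to1$ for each fixed $j$, every profile satisfies
$$P_n=o(S_n),\qquad P_n^2=o\Big(\sum_{j<n}P_j^2\Big).\tag{2}$$

We work in coordinates in which tempering is a dilation. Let $y(\theta)=(a,b)$ be obtained from
$$a_k=\ln\pi_k-\tfrac12\mu_k^T\Sigma^{-1}\mu_k,\qquad b_k=\Sigma^{-1}\mu_k$$
by subtracting the averages over $k$. Put $y^n=(a^n,b^n):=y(\theta_n)/T_n$.

For any $y=(a,b)$, let $\theta'$ be the output of the M step with $r_k(x)\propto e^{a_k+\langle b_k,x\rangle}$, and let $y':=y(\theta')$. The whole algorithm becomes
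$$\frac{y^{n+1}}{P_{n+1}}=\frac{(y^n)'}{P_n}.\tag{3}$$
Let $\rho:=\max_{k,l}|b_k-b_l|$, with value $\rho_n$ at $y^n$ and $\rho'$ at $y'$. By (1),
$$\Delta(\theta_n)\le T_n\rho_n\le\Delta(\theta_n)/\sigma\qquad(n\ge1).\tag{4}$$
Hence a run merges if and only if $\rho_n\to0$.

#### 2.1.2. Lemma and Proof

Let $M(v):=\mathbb E[\langle v,X\rangle XX^T]$. Then $M(v)w=M(w)v$, $\nabla C(v)=3M(v)v$ and $\nabla^2C(v)=6M(v)$. Given $y$, define
$$p_k=\frac{e^{a_k}}{\sum_je^{a_j}},\qquad m_k=b_k-\sum_jp_jb_j.$$
Note that $|m_k|\le\rho$.

**Lemma 1.** *As $\rho\to0$, uniformly in $a$,*
$$b_k'-b_l'=\Big(I+\tfrac12M(m_k+m_l)+O(\rho^2)\Big)(b_k-b_l),\tag{5}$$
$$a_k'-a_l'=a_k-a_l-\tfrac13\big(C(m_k)-C(m_l)\big)+O(\rho^4),\tag{6}$$
$$\ell(\theta')=\ell_0+\tfrac16\sum_kp_kC(m_k)+O(\rho^4).\tag{7}$$
*If $d=1$, then $b_k>b_l$ implies $b_k'>b_l'$, whatever the size of $\rho$.*

*Proof.* We have $r_k(x)=p_ke^{\langle m_k,x\rangle}/Z(x)$, where $Z(x)=\sum_jp_je^{\langle m_j,x\rangle}$. With $\Lambda(t):=\ln\mathbb E[e^{\langle t,X\rangle}/Z(X)]$, this gives
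$$\pi_k'=p_ke^{\Lambda(m_k)},\qquad\mu_k'=\nabla\Lambda(m_k).$$
The function $\Lambda$ is strictly convex, which proves the last assertion.

Since $\sum p_jm_j=0$, we have $Z=1+O(\rho^2)$ on the sample. Thus $\Lambda(0)=O(\rho^2)$, and $\Lambda-\Lambda(0)$ is the cumulant generating function of the sample reweighted by factors $1+O(\rho^2)$. Let $g=O(\rho^2)$ be the reweighted mean. For $|t|\le\rho$,
$$\Lambda(t)=\Lambda(0)+\langle g,t\rangle+\tfrac12|t|^2+\tfrac16C(t)+O(\rho^4),$$
$$\nabla\Lambda(t)=g+t+\tfrac12M(t)t+O(\rho^3),\qquad\nabla^2\Lambda(t)=I+M(t)+O(\rho^2).$$
By (1), $\Sigma'^{-1}=I+O(\rho^2)$. Integrating $\nabla^2\Lambda$ along the segment from $m_l$ to $m_k$ gives (5). Moreover,
$$\tfrac12\mu_k'^T\Sigma'^{-1}\mu_k'=\tfrac12|m_k|^2+\langle g,m_k\rangle+\tfrac12C(m_k)+O(\rho^4).$$
Subtracting this from $\ln\pi_k'$ gives (6).

For (7), expand the fitted density $f$ in the means. By (1), the terms of order at most two are $\varphi_{\Sigma'}+\frac12\operatorname{tr}\big((I-\Sigma')\nabla^2\varphi_{\Sigma'}\big)$. By the heat equation, this equals $\varphi_I+O(\rho^4)$. Adding the third-order term, we get on the sample
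$$\frac{f(x)}{\varphi_I(x)}=1+\tfrac16\sum_k\pi_k'\Big(\langle\mu_k',x\rangle^3-3|\mu_k'|^2\langle\mu_k',x\rangle\Big)+O(\rho^4).$$
Take logarithms and average, using $\pi_k'=p_k(1+O(\rho^2))$ and $\mu_k'=m_k+O(\rho^2)$. ∎

**Remark 1.** The derivative of $y\mapsto y'$ at $b=0$ is the identity, which is why the critical temperature is $1$. The underlying cancellation between means and covariance is classical; see [12].

Under D2 and for $K\ge3$, no point $(p,0,\dots,0,I)$ is a local maximum of $\ell$. Some weight, say $p_1$, differs from $1/2$. The choice $m_1=(1-p_1)v$ and $m_k=-p_1v$ for $k\ge2$ makes the sum in (7) equal to $p_1(1-p_1)(1-2p_1)C(v)$, which takes both signs.

### 2.2. Exact Criterion on the Real Line

#### 2.2.1. Theorem

**Theorem 1.** *Let $d=1$ and $K\ge3$, and assume D1–2.*

*(i) There is $\delta>0$, depending only on the sample and $K$, with the following property. For every profile satisfying (RM) and every $\theta_0$ with pairwise distinct means,*
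$$\limsup_{n\to\infty}\Delta(\theta_n)\ge\delta.$$

*(ii) If $\sum P_n<\infty$ or $\inf P_n>0$, the run merges for all $\theta_0$ in a non-empty open set.*

*Consequently, when $P_n$ has a limit in $[0,\infty]$, the following are equivalent:*

- *the profile satisfies (RM);*
- *no run with distinct initial means merges;*
- *the merging initialisations form a Lebesgue-null set.*

**Remark 2.** The limit exists whenever $T_n-1$ is eventually of one sign, and in particular for all monotone profiles. Part (i) allows arbitrary oscillations. The ordinary EM has $P_n=1$ and falls under (ii).

#### 2.2.2. Sketch of Proof

Part (ii) is a case of Theorem 3 below. Part (i) is proved in Appendix A.1.

Suppose that the skewness is positive and that $\rho_n$ stays small. By (5), the rightmost component becomes isolated relative to the others. By (6), its intercept can then only decrease relative to theirs, apart from the dilation. Since $P_n\to0$, its weight is asymptotically at most $1/K<1/2$. An isolated component of such small weight moves away from the rest, and $\sum P_n=\infty$ forces $\rho_n$ to leave the small region.

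### 2.3. Zero–One Law in Any Dimension

#### 2.3.1. Context and Motivation

Two standard initialisations place the run near the merged state. Both have a small parameter $\varepsilon$.

- The **hot start** of [3]: $\theta_0$ is arbitrary and fixed, and $T_0=1/\varepsilon$.
- The **barycenter start** of [6]: the initial weights, covariance and $T_0$ are fixed, and $\mu_k=\varepsilon\nu_k$ for fixed vectors $\nu_k$.

In both cases $b^0=\varepsilon\xi$ for a fixed element $\xi$ of
$$V:=\Big\{b\in(\mathbb R^d)^K:\sum_kb_k=0\Big\}.$$
The vector $\xi$ is a surjective linear function of the initial means, or of the $\nu_k$. We call a start *balanced* if it is a hot start, or a barycenter start with equal weights. A balanced start has $a^0=O(\varepsilon)$.

Give $V$ its Euclidean structure, and consider the gradient flow
$$\dot z=\nabla Q(z),\qquad z(0)=\xi,\qquad\text{where }Q(b):=\tfrac16\sum_kC(b_k).\tag{8}$$
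Let $t^*(\xi)$ be its forward lifetime. It does not depend on the profile.

#### 2.3.2. Theorem

**Theorem 2.** *Let $d\ge1$ and $K\ge3$, and assume D1–2. There are $\gamma>0$ and a null set $\mathcal N\subset V$, depending only on the sample and $K$, such that the following holds for every profile and for both starts.*

*(i) If $\sum P_n<\infty$, then for every $\xi$ the run merges for all small $\varepsilon$.*

*(ii) Suppose that $\sum P_n=\infty$, and that the start is balanced or $P_n\to0$. Then for every $\xi\notin\mathcal N$ and all small $\varepsilon$,*
$$\liminf_{n\to\infty}\ell(\theta_n)\ge\ell_0+\gamma.$$
*Moreover $0<t^*(\xi)<\infty$, and the separation time $\tau_\varepsilon:=\min\{n\ge1:\ell(\theta_n)\ge\ell_0+\gamma\}$ satisfies*
$$\varepsilon\sum_{n<\tau_\varepsilon}P_n\longrightarrow t^*(\xi)\qquad(\varepsilon\to0).$$

**Remark 3.** Draw the means of a balanced start, or the $\nu_k$, from a density. By dominated convergence, the probability of merging tends to $1$ as $\varepsilon\to0$ if $\sum P_n<\infty$, and to $0$ otherwise. This dichotomy covers all profiles.

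#### 2.3.3. Sketch of Proof

Part (i) follows from Theorem 3(i). Part (ii) is proved in Appendix A.2.

The variables $b^n/(\varepsilon P_n)$ follow an Euler scheme for (8) with steps $\varepsilon P_n$. The key observation is that $Q$ is harmonic on $V$ for every sample. Its gradient flow preserves volume, which forces almost every solution to blow up. An invariant cone then carries the run to a likelihood level above $\ell_0$, and temperatures close to $1$ cannot bring it back.

The comparison with a flow is the usual method of stochastic approximation [15]. The conversion of a multiplicative shrinkage into step sizes has an analogue for weight decay in [16].

### 2.4. Profiles That Cool Too Slowly or Too Fast

#### 2.4.1. Context and Motivation

Slow cooling fails on every sample. To show that fast cooling fails, we use a stronger form of D2, stated in the normalised coordinates.

- **D3.** There are a unit vector $v$ and $\lambda>0$ such that $M(v)v=\lambda v$ and $M(v)\succ\frac\lambda2I$.

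For $d=1$, D3 is equivalent to D2. In higher dimension, it says that $C$ has a non-degenerate local minimum with positive value on the unit sphere, so it is stable under perturbation of the sample. It holds for any Cartesian product of skewed univariate samples. In that case $M(v)=\operatorname{diag}(\kappa_iv_i)$ with $\kappa_i=\mathbb EX_i^3$, and one takes $v_i=\lambda/\kappa_i$.

#### 2.4.2. Theorem and Proof

**Theorem 3.** *Assume D1.*

*(i) There is $c_0>0$, depending only on the sample and $K$, such that for a profile with $\sum P_n<\infty$, the run merges whenever $\rho_0\sum_{n\ge0}P_n<c_0$. If $\sum_{n\ge1}P_n<c_0$, it merges from every initialisation.*

*(ii) Let $K\ge3$, and assume D3 and $\inf P_n>0$. Then the run merges from a non-empty open set of initialisations. For suitable weights, the barycenter start merges for every $\xi$ in a non-empty open cone and all small $\varepsilon$.*

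*(iii) Let $K=2$ and $d=1$, and assume D2. For every profile, the run merges from a non-empty open set of initialisations.*

**Remark 4.** Let $K\ge3$, assume D3, and suppose that $P_n$ has a limit in $[0,\infty]$. Theorems 2 and 3 then characterise (RM) in any dimension. It holds if and only if, for all initial weights, the barycenter start with standard Gaussian $\nu_k$ merges with probability tending to zero. Part (iii) shows that Theorem 1 needs $K\ge3$.

We use an invariant-cone argument in the style of Chetaev's instability theorem.

**Lemma 2.** *Let $H$ be a cubic form on a Euclidean space of dimension at least two. Let $c$ be a regular value of $H$ on the unit sphere. Let $\Gamma$ be the cone, without its vertex, over a union of connected components of $\{|\omega|=1,\ H(\omega)\ge c\}$. For small enough $\eta$, the conditions*
$$u\in\Gamma,\qquad|u|\le\eta,\qquad|u'-u-\nabla H(u)|\le\eta|u|^2$$
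*imply that $u'\in\Gamma$ and, with $\omega=u/|u|$,*
$$|u'|=|u|+\big(3H(\omega)+O(\eta)\big)|u|^2,\qquad\frac1{|u'|}=\frac1{|u|}-3H(\omega)+O(\eta).$$

*Proof.* The two formulas follow from Euler's identity $\langle\omega,\nabla H(\omega)\rangle=3H(\omega)$. Let $G$ be the spherical gradient of $H$, and let $\omega'=u'/|u'|$. Then
$$\omega'=\omega+|u|\big(G(\omega)+O(\eta)\big),\qquad H(\omega')=H(\omega)+|u|\big(|G(\omega)|^2+O(\eta)\big).$$
As $c$ is regular, there is $s>0$ with $|G|\ge s$ on $\{c\le H\le c+s\}$. For small $\eta$, the value of $H$ increases on this band, and elsewhere it changes by less than $s$. Hence $H(\omega')\ge c$. Finally, $\{H\ge c\}$ has finitely many components, at positive distances from each other, and $|\omega'-\omega|=O(\eta)$. So $\omega'$ stays in the component of $\omega$. ∎

*Proof of Theorem 3.* (i) By (1), $\rho'$ is bounded by a constant $D$. Together with (5), this gives a constant $A>0$ such that $\rho'\le\rho+A\rho^2$ for all $y$. If some $\rho_n$ vanishes, so do all later ones. Otherwise $1/\rho'\ge1/\rho-A$ along the run, and (3) gives
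$$\frac{P_{n+1}}{\rho_{n+1}}\ge\frac{P_n}{\rho_n}-AP_n.$$
If $A\rho_0\sum_{n\ge0}P_n<1$, then $P_n/\rho_n$ stays bounded away from zero, so $\rho_n=O(P_n)\to0$. Every run satisfies $P_1/\rho_1\ge1/D$, so the same conclusion holds if $AD\sum_{n\ge1}P_n<1$.

(ii) Put $u=(b_1-b_k)_{k\ge2}$ and $w=\min_{k\ge2}(a_1-a_k)$. Then $m_1=\sum_{k\ge2}p_ku_k=O(e^{-w}|u|)$ and $m_k=m_1-u_k$. With $H(u):=-\frac16\sum_{k\ge2}C(u_k)$, Lemma 1 gives
$$u'=u+\nabla H(u)+O\big((e^{-w}+|u|)|u|^2\big),\qquad w'=w+O(|u|^3).$$

By D3, the point $\omega_0=(v,\dots,v)/\sqrt{K-1}$ is critical for $H$ on the sphere, and $c_1:=-H(\omega_0)>0$. The spherical Hessian there is the restriction of $\nabla^2H(\omega_0)-3H(\omega_0)I$. This matrix is block diagonal, with blocks
$$-\big(M(v)-\tfrac\lambda2I\big)/\sqrt{K-1}\prec0.$$
Choose a regular value $c$ slightly below $-c_1$. The component of $\{H\ge c\}$ containing $\omega_0$ is then a neighbourhood of $\omega_0$ on which $H\le-c_1$. Let $\Gamma$ be the cone over it.

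By Lemma 2, there are $\eta_0,w_*>0$ such that $u\in\Gamma$, $|u|\le\eta_0$ and $w\ge w_*$ imply
$$u'\in\Gamma,\qquad\frac1{|u'|}\ge\frac1{|u|}+c_1,\qquad w'-|u'|\ge w-|u|.$$
The last inequality holds because $|u|$ decreases by at least $c_1|u|^2$, whereas $w$ changes by $O(|u|^3)$.

Take $u^0$ in the interior of $\Gamma$ and $w^0-|u^0|>w_*/\inf P_n$. By (2), we may take $|u^0|$ so small that $P_n/(|u^0|^{-1}+c_1S_n)\le\eta_0$ for all $n$. Induction with (3) gives $u^n\in\Gamma$ and
$$|u^n|\le\frac{P_n}{|u^0|^{-1}+c_1S_n},\qquad w^n-|u^n|\ge P_n(w^0-|u^0|)\ge w_*.$$
By (2) again, $u^n\to0$.

The map $\theta\mapsto y(\theta)$ is continuous and onto the centred pairs $(a,b)$, so these initial conditions contain a non-empty open set of $\theta_0$. A barycenter start satisfies them for small $\varepsilon$ if $\pi_1$ is close enough to $1$ and $(\xi_1-\xi_k)_{k\ge2}$ is interior to $\Gamma$.

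(iii) After a reflection, $\kappa:=\mathbb EX^3>0$. Take $\rho=b_1-b_2>0$ and $w=a_1-a_2$. Lemma 1 gives
$$\rho'=\rho\big(1-\tfrac\kappa2\rho\tanh(w/2)+O(\rho^2)\big),\qquad w'=w+O(\rho^3).$$
Let $B>0$ bound both implied constants, and set $L=\max(1,16B/\kappa)$. If $w\ge L\rho$ and $\rho$ is small, then $\tanh(w/2)\ge L\rho/4$. Therefore
$$0<\rho'\le\rho(1-B\rho^2),\qquad w'\ge w(1-B\rho^2).$$
It follows that $w'\ge L\rho'$ and $\rho'^{-2}\ge\rho^{-2}+2B$. For $w^0>L\rho_0$ and small $\rho_0$, induction with (2) and (3) gives, as in (ii),
$$\rho_n^2\le\frac{P_n^2}{\rho_0^{-2}+2B\sum_{j<n}P_j^2}\longrightarrow0.\qquad∎$$

## 3. Results

We now apply the theorems to explicit profiles, with $K\ge3$ and under D1–2.

### 3.1. Application to Polynomial and Logarithmic Profiles

For $T_n=1+\alpha/n$, $n\ge1$, we have $P_n\asymp n^{-\alpha}$. Theorems 1 and 2 give the following table.

| Profile | Merging from distinct means, $d=1$ | Separation time from a balanced start, any $d$, $\xi\notin\mathcal N$, $\varepsilon\to0$ |
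|---|---|---|
| $\alpha=0$ (ordinary EM) | on an open set | $\tau_\varepsilon\sim t^*(\xi)/\varepsilon$ |
| $0<\alpha<1$ | never | $\tau_\varepsilon\asymp\varepsilon^{-1/(1-\alpha)}$ |
| $\alpha=1$ | never | $\ln\tau_\varepsilon\sim t^*(\xi)/\varepsilon$ |
| $\alpha>1$ | on an open set | the run merges |

For $\alpha>1$, the identity $(\alpha-1)P_n=nP_{n-1}-(n+1)P_n$ gives $\sum_{n\ge1}P_n=1/(\alpha-1)$. Hence every run merges when $\alpha>1+1/c_0$. Such an $\alpha$ exists however well separated the clusters are.

Now let $\alpha>0$. The profiles $1+\alpha n^{-s}$ with $0<s<1$, and the logarithmic profiles $1+\alpha/\ln(n+1)$, have $\sum P_n<\infty$. For these too, every run merges when $\alpha$ is large, since $\sum_{n\ge1}P_n\to0$ as $\alpha\to\infty$. For $s>1$, we have $\inf P_n>0$. Thus $s=1$ is the only exponent compatible with (RM).

### 3.2. Application to the Decreasing and Oscillating Profiles

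The decreasing profile used in [6] is $T_n=1+(T_0-1)e^{-rn}$, with $T_0>1$. Here $P_n$ tends to some $P_\infty>0$, so (RM) fails. A barycenter start with equal weights and $\xi\notin\mathcal N$ does separate, at time
$$\tau_\varepsilon\sim\frac{t^*(\xi)}{\varepsilon P_\infty}.$$
As $r\to0$, we have $\ln(1/P_\infty)\asymp1/r$. The delay is therefore exponential in the length of the hot phase.

In the oscillating profile of [6], $T_n-1$ is a multiple of the normalised $\operatorname{sinc}(3\pi/4+n/r)$, up to exponentially small terms. Clip its finitely many non-positive values, as suggested there. For $r>1/2$, which includes the values used in [6], the series $\sum(T_n-1)$ converges by Dirichlet's test, and $\sum(T_n-1)^2<\infty$. Again $P_n$ has a finite positive limit.

Adding $\alpha/n$ to either profile, with $0<\alpha\le1$, gives $P_n\asymp n^{-\alpha}$ and hence (RM).

## 4. Discussion and Conclusions

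Profiles that are equivalent for convergence to the stationary set can attract the algorithm to different stationary points. For mixtures with a common covariance, the products of the inverse temperatures act as step sizes near the merged state. If their sum is finite, this saddle becomes attracting, sometimes globally. If they stay bounded away from zero, the trap that the ordinary EM has under D3 persists. Between these regimes, tempering gives a guarantee that the ordinary EM does not have.

The results have three limits. First, they concern the merging of all components, and separation does not imply convergence to the global maximum. Second, the expansions rely on the common covariance, so they do not cover the experiments of [6], where each component has its own. Third, for $d\ge2$ the positive result is asymptotic in $\varepsilon$. We have not determined whether (RM) excludes merging from almost every initialisation at a fixed $T_0$ in higher dimension.

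## Appendix A. Proofs of the Two Main Theorems

### A.1. Proof of the Criterion on the Real Line

Part (ii) of Theorem 1 follows from Theorem 3(i)–(ii), since D2 implies D3 when $d=1$.

For part (i), reflect the sample so that $\kappa:=\mathbb EX^3>0$. Then $M(v)=\kappa v$ and $C(v)=\kappa v^3$. By Lemma 1, we can label the components so that $b_1^n>\dots>b_K^n$ for all $n$. Thus $\rho=b_1-b_K$.

Let $\rho_*>0$ be small enough to absorb the remainders in the four steps below. Since Lemma 1 is uniform in $a$, this choice depends only on the sample and $K$. We suppose that $\rho_n\le\rho_*$ for all large $n$ and derive a contradiction. By (4), this proves the theorem with $\delta=\sigma\rho_*$.

**The series $\sum\rho_n$ diverges.** By (3) and (5),
$$\frac{\rho_{n+1}}{P_{n+1}}=\frac{\rho_n}{P_n}\big(1+O(\rho_n)\big).$$
If $\sum\rho_n$ were finite, $\rho_n/P_n$ would have a positive limit. Then $\sum P_n$ would be finite, contrary to (RM).

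**The first component becomes isolated.** The ratio $R:=(b_2-b_K)/(b_1-b_2)$ is invariant under dilation. By (5) and $m_1-m_K=\rho$,
$$\frac{R'}R=\frac{1+\frac\kappa2(m_2+m_K)+O(\rho^2)}{1+\frac\kappa2(m_1+m_2)+O(\rho^2)}=1-\tfrac\kappa2\rho+O(\rho^2)\le1-\tfrac\kappa4\rho.$$
Since $\sum\rho_n=\infty$, we get $R_n\to0$.

**Its weight is asymptotically at most $1/K$.** Once $R\le1$, we have $m_1-m_k\ge\rho/2$ for every $k\ge2$. For $s\ge t$, we have $s^3-t^3\ge(s-t)^3/4$. Hence (6) gives
$$a_1'-a_k'\le a_1-a_k-\tfrac\kappa{96}\rho^3+O(\rho^4)\le a_1-a_k.$$
By (3), the sequence $(a_1^n-a_k^n)/P_n$ is eventually non-increasing, so it is bounded above. As $P_n\to0$, we obtain $\limsup(a_1^n-a_k^n)\le0$. Since $p_1=1/\sum_ke^{a_k-a_1}$, it follows that
$$\limsup p_1^n\le1/K\le1/3.$$

**The components separate.** We have
$$m_K=-\sum_jp_j(b_j-b_K)\ge-(p_1+R)\rho.$$
By the two previous steps, for all large $n$,
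$$m_1+m_K=\rho+2m_K\ge(1-2p_1-2R)\rho\ge\rho/4.$$
Equation (5) now gives $1/\rho'\le1/\rho-\kappa/8+O(\rho)\le1/\rho-\kappa/16$. By (3),
$$\frac{P_{n+1}}{\rho_{n+1}}\le\frac{P_n}{\rho_n}-\frac\kappa{16}P_n$$
for all large $n$. Since $\sum P_n=\infty$, the left side eventually becomes negative, which is impossible. ∎

### A.2. Proof of the Zero–One Law

Part (i) of Theorem 2 follows from Theorem 3(i), because $\rho_0=O(\varepsilon)$. We prove part (ii).

On $V$, the norms $\rho$ and $|b|$ are equivalent. Also $p_k=1/K+O(|a|)$, so $m_k=b_k+O(|a||b|)$. Use the identity $M(m_k+m_l)(m_k-m_l)=M(m_k)m_k-M(m_l)m_l$, and average (5) and (6) over $l$. For small $|b|$, Lemma 1 becomes
$$\begin{aligned}b'&=b+\nabla Q(b)+O\big((|a|+|b|)|b|^2\big),\\a'&=a+O(|b|^3),\\\ell(\theta')&=\ell_0+Q(b)/K+O\big((|a|+|b|)|b|^3\big).\end{aligned}\tag{9}$$

#### A.2.1. Two Intermediary Lemmas

The polynomial $Q$ is non-zero on $V$, since $Q(2v,-v,-v,0,\dots,0)=C(v)$. Like any polynomial, it has finitely many critical values on the unit sphere. Fix $c>0$ smaller than all the positive ones.

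**Lemma 3.** *There is a null set $\mathcal N\subset V$ such that, for $\xi\notin\mathcal N$, the lifetime $t^*$ of (8) is finite, $|z(t)|\to\infty$ as $t\uparrow t^*$, and $Q(z(t))>c|z(t)|^3$ for $t$ near $t^*$.*

*Proof.* On $(\mathbb R^d)^K$, the Hessian of $Q$ is block diagonal, with blocks $M(b_k)$. The orthogonal projector onto $V$ has diagonal blocks $(1-1/K)I$. The Laplacian of $Q$ on $V$ is therefore
$$\Big(1-\frac1K\Big)\operatorname{tr}M\Big(\sum_kb_k\Big)=0.$$
By Liouville's theorem, the flow $\phi_t$ of (8) preserves volume.

Let $\mathcal N$ be the closed set of $\xi$ whose forward solution never enters $\{Q>0\}$. Along such a solution, $\frac d{dt}|z|^2=6Q(z)\le0$, so it exists for all time. Let $E$ be the intersection of $\mathcal N$ with a closed ball centred at $0$. Then $\phi_1(E)\subseteq E$, and the two sets have the same finite volume. Hence
$$0=\int_E(Q\circ\phi_1-Q)\,d\xi=\int_E\int_0^1|\nabla Q(\phi_t\xi)|^2\,dt\,d\xi.$$
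The inner integral is positive outside the null set $\{\nabla Q=0\}$. So $E$ is null, and so is $\mathcal N$.

Now let $\xi\notin\mathcal N$ and $\omega=z/|z|$. With $G$ the spherical gradient of $Q$,
$$\dot\omega=|z|\,G(\omega),\qquad\frac d{dt}\frac1{|z|}=-3Q(\omega).$$
The value $Q(\omega)$ is non-decreasing and eventually positive. Thus $1/|z|$ reaches zero at a finite time $t^*$. Moreover $1/|z|=O(t^*-t)$, so $\int_0^{t^*}|z|\,dt=\infty$. After a change of time, $\omega$ therefore follows the spherical gradient flow forever. It follows that $Q(\omega)$ tends to a positive critical value, which exceeds $c$. ∎

**Lemma 4.** *For every profile and every $\gamma>0$, there is $n_\gamma\ge1$, independent of $\theta_0$ and $T_0$, with the following property. If $n\ge n_\gamma$ and $\ell(\theta_n)\ge\ell_0+2\gamma$, then $\ell(\theta_j)\ge\ell_0+\gamma$ for all $j\ge n$.*

*Proof.* Let $\mathcal K$ be the compact set of parameters with $\pi$ in the closed simplex, means in the convex hull of the sample, and $\sigma I\preceq\Sigma\preceq I$. It contains $\theta_n$ for $n\ge1$. Write $r_k=\pi_k^\beta s_k$, where
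$$s_k(x)=\frac{\varphi_\Sigma(x-\mu_k)^\beta}{\sum_j(\pi_j\varphi_\Sigma(x-\mu_j))^\beta}>0.$$
Then $\mu_k'=\mathbb E[s_kX]/\mathbb Es_k$, which makes sense even if $\pi_k=0$. Thus $(\beta,\theta)\mapsto F_\beta(\theta)$ extends to a continuous map $(0,\infty)\times\mathcal K\to\mathcal K$.

On the components of positive weight, $F_1$ is the ordinary EM for a mixture with at most $K$ components. Hence $\ell(F_1(\theta))\ge\ell(\theta)$. Equality requires that $\theta$ already maximise the M-step objective. In that case, by Fisher's identity, $\theta$ is a critical point of the log-likelihood of that mixture.

By Sard's theorem, some $L\in(\ell_0+\gamma,\ell_0+2\gamma)$ is a regular value of the log-likelihoods with $1,\dots,K$ components. Then $\ell\circ F_1>L$ on the compact set $\mathcal K\cap\{\ell\ge L\}$. By continuity, the same holds for $F_\beta$ when $\beta$ is close to $1$. This set is therefore invariant under all sufficiently late steps. ∎

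#### A.2.2. Comparison with the Flow

Fix $\xi\notin\mathcal N$. For a balanced start, fix $A_0$ with $|a^0|\le A_0\varepsilon$. For any other start, $a^0$ is bounded and $P_n\to0$ by assumption.

Fix $t<t^*$, close enough to $t^*$ that $Q(z(t))>c|z(t)|^3$ and, in the balanced case, $|z(t)|>A_0$. All limits below are taken as $\varepsilon\to0$, with $t$ fixed. Put
$$h_n=\varepsilon P_n,\qquad t_n=\varepsilon S_n,\qquad z^n=b^n/h_n,\qquad n_1=\max\{n:t_n\le t\}.$$
The index $n_1$ is finite because $\sum P_n=\infty$, and $n_1\to\infty$. By (2), for each $\eta>0$ there is $A_\eta$ with $P_n\le\eta S_n+A_\eta$ for all $n$. Hence $\bar h:=\max_{n\le n_1}h_n\to0$, and $t_{n_1}\to t$.

As long as $n<n_1$ and $|z^n|\le1+\max_{[0,t]}|z|$, equations (3) and (9) give
$$z^{n+1}=z^n+h_n\nabla Q(z^n)+O\big(h_n(|a^n|+h_n)\big),\qquad\frac{a^{n+1}}{P_{n+1}}=\frac{a^n}{P_n}+O(\varepsilon h_n^2).$$
Since $\sum_{n<n_1}h_n^2\le t\bar h$, the second relation yields
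$$|a^n|\le P_n\big(|a^0|+O(\varepsilon\bar h)\big).\tag{10}$$
The errors in the first relation therefore sum to
$$O\Big(|a^0|\,\varepsilon\sum_{n<n_1}P_n^2+\bar h\Big).$$
This tends to zero in both cases. For a balanced start, the first term is at most $A_0t\bar h$. If $P_n\to0$, then $\sum_{n<n_1}P_n^2=o(S_{n_1})=o(1/\varepsilon)$.

The exact solution satisfies $z(t_{n+1})=z(t_n)+h_n\nabla Q(z(t_n))+O(h_n^2)$. By the discrete Grönwall inequality, $|z^n-z(t_n)|=o(1)$ uniformly, up to and including the first violation of the assumed bound on $|z^n|$. For small $\varepsilon$, no violation can therefore occur up to $n_1$. So (10) holds for all $n\le n_1$, and
$$z^{n_1}\to z(t),\qquad\max_{n\le n_1}|b^n|\to0.\tag{11}$$

#### A.2.3. Leaving the Merged State

Let $\Gamma=\{b\in V\setminus\{0\}:Q(b)\ge c|b|^3\}$. By Lemma 2 and (9), there is $\eta_1>0$, depending only on the sample and $K$, such that $b\in\Gamma$, $|b|\le3\eta_1$ and $|a|\le4\eta_1$ imply
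$$\begin{gathered}b'\in\Gamma,\qquad|b'|\le\tfrac32|b|,\qquad\frac1{|b'|}\le\frac1{|b|}-c,\\|a'|-|b'|\le|a|-|b|,\qquad\ell(\theta')\ge\ell_0+\frac c{2K}|b|^3.\end{gathered}\tag{12}$$
For the fourth assertion, note that $|b|$ grows by at least $c|b|^2$, whereas $a$ changes by $O(|b|^3)$. We set $\gamma:=c\eta_1^3/(4K)$.

By (11), for small $\varepsilon$ we have $b^{n_1}\in\Gamma$ and $|b^{n_1}|\le\eta_1$. By (10) and (11),
$$q_\varepsilon:=\frac{|a^{n_1}|-|b^{n_1}|}{P_{n_1}}\le|a^0|-\varepsilon|z(t)|+o(\varepsilon).$$
For a balanced start, $q_\varepsilon\le0$ when $\varepsilon$ is small. In the other case, $q_\varepsilon$ is bounded above and $\sup_{n\ge n_1}P_n\to0$. In both cases, for small $\varepsilon$, we have $P_nq_\varepsilon\le\eta_1$ for all $n\ge n_1$.

Let $n_2\le\infty$ be the first index $n>n_1$ with $|b^n|>\eta_1$. Induction with (3) and (12) shows that, for all finite $n$ with $n_1\le n\le n_2$,
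$$b^n\in\Gamma,\qquad|a^n|-|b^n|\le P_nq_\varepsilon\le\eta_1,\qquad\frac1{|z^n|}\le\frac1{|z^{n_1}|}-c(t_n-t_{n_1}).$$
Since $t_n\to\infty$ as $n\to\infty$, the index $n_2$ is finite, and
$$t_{n_2}\le t+\frac1{c|z^{n_1}|}.\tag{13}$$

For small $\varepsilon$, we have $T_{n_2}\ge1/2$. Hence $\eta_1<|b^{n_2}|\le3\eta_1$ and $|a^{n_2}|\le4\eta_1$. By (12), $\ell(\theta_{n_2+1})\ge\ell_0+2\gamma$. As $n_2\to\infty$, Lemma 4 applies and gives $\liminf\ell(\theta_n)\ge\ell_0+\gamma$.

#### A.2.4. The Separation Time

By (7) and (11), $\ell(\theta_{n+1})=\ell_0+o(1)$ uniformly for $n\le n_1$. Hence $n_1<\tau_\varepsilon\le n_2+1$ for small $\varepsilon$. By (2), $S_{n+1}/S_n\to1$, so (13) gives
$$t\le\liminf_{\varepsilon\to0}\varepsilon S_{\tau_\varepsilon}\le\limsup_{\varepsilon\to0}\varepsilon S_{\tau_\varepsilon}\le t+\frac1{c|z(t)|}.$$
Neither $\gamma$ nor $\tau_\varepsilon$ depends on $t$. Letting $t\uparrow t^*$ and using Lemma 3, we obtain $\varepsilon S_{\tau_\varepsilon}\to t^*$. ∎
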